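# Interactive Private Polynomial Computation for Noncolluding Coded Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private polynomial computation (PPC) from $n$ noncolluding databases that store $f$ messages with a linear $[n,k]$ maximum distance separable code. The user may base its queries on earlier answers, and only the download is counted. For systematic codes of rate $k/n>1/2$, we determine the capacity for monomials of degree at most $g$, in the limit of infinitely many messages of any fixed length over a large field. It equals $(n-k)/(n+(g-1)k)$ and three rounds attain it, whereas the one-round capacity in the same limit is $(n-k)/(gn)$. The converse allows nonlinear answers and any number of rounds, and it rests on the Erdős–Ko–Rado theorem. We also give a two-round scheme whose rate does not depend on the degree. If the systematic positions rotate over the databases and the messages are long, it computes any polynomial in $f$ variables at every rate below $(1+\sqrt{fk/(n-k)})^{-2}$.

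## I. Introduction

Private information retrieval (PIR) [1] lets a user read one of $f$ stored messages while hiding from each database which one it is. A distributed storage system (DSS) typically spreads the messages over $n$ databases with an $[n,k]$ maximum distance separable (MDS) code. If the databases do not collude, the PIR capacity of such a system tends to $1-k/n$ as $f$ grows [2].

In private computation [3], the user wants a function of the messages. Private linear computation (PLC) from MDS-coded databases has the same capacity as PIR [4]. PPC was introduced by Karpuk [5] and developed in [6]–[9]. These schemes evaluate polynomials of degree $g$ on Reed–Solomon (RS) coded symbols and interpolate, so they need $\tilde k\triangleq g(k-1)+1\le n$. The best asymptotic rate among them is $1-\tilde k/n$ [9]. In particular, none has a positive asymptotic rate when $g\ge2$ and $k/n>1/2$. Obead, Lin, Rosnes, and Kliewer [7] singled out private monomial computation (PMC) and asked whether a coded PPC scheme can reach the PLC capacity. The large-field PMC capacity was later studied for replicated databases [10], but for coded databases the outer bounds of [7], [8] do not match the schemes. For PIR from replicated databases, additional rounds do not increase the capacity [11], although they help against Byzantine databases [12].

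We show that interaction does help nonlinear computation from honest coded databases, and for monomials at high code rates we determine the gain.

- For systematic storage, two rounds remove the restriction on the degree (Theorem 1). The rate depends only on the number of variables and on the storage parameters.
- For systematic storage with $k/n>1/2$, the PMC capacity is $(n-k)/(n+(g-1)k)$ (Theorems 2 and 3). Here $f\to\infty$ at a fixed but arbitrary message length, and then the field grows. For $g\ge2$, this value lies strictly between the one-round capacity and the PLC capacity.
- For nonsystematic Lagrange encoding, we give a one-round bound that holds for all code rates and message lengths (Theorem 4). For $k,g\ge2$ and large fields, it answers the question of [7] negatively for that encoding.

The interactive converse covers only $n<2k$ and message lengths $o(\log f)$. As in [7], [11], the upload is not charged. Our queries cannot be reused across rows, so their length does not become negligible for long messages.

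Several tools are borrowed. Obtaining a hint from some servers before querying another is familiar from commodity-based and offline/online PIR [13], [14]. Multiplicative masking goes back to [15], and hiding query shares by shuffling goes back to [16]. The converse uses standard Fourier smoothing as in [17]; see also [18] for Fourier analysis of local functions of a codeword. The shifting argument in Theorem 4 is in the spirit of [19].

## II. Definitions and Problem Statement

### A. Notation

We write $[a]=\{1,\dots,a\}$, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form over $\mathbb F_q$. Entropies and download costs are in $q$-ary units. The indicator of a set $\mathcal Y$ is $1_{\mathcal Y}$, and its density is its size divided by that of the ambient space. Implied constants in estimates for $q\to\infty$ depend only on $n,k,g$.

### B. Preliminaries

**Proposition 1 (Erdős–Ko–Rado [20]).** *Let $n\ge2t$. A family of pairwise intersecting $t$-subsets of $[n]$ contains at most a fraction $t/n$ of all $t$-subsets.*

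We also use the nonsingularity of a square Cauchy matrix $(1/(a_i+b_j))$, where the $a_i$ are distinct, the $b_j$ are distinct, and no denominator vanishes.

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. The Fourier coefficients of $F:\mathbb F_q^d\to\mathbb C$ are $\hat F(\xi)=\mathbb E_xF(x)\chi(-\langle\xi,x\rangle)$. Parseval's identity reads $\sum_\xi|\hat F(\xi)|^2=\mathbb E|F|^2$. For a subspace $\Lambda$, averaging $F$ over the cosets of $\Lambda^\perp$ keeps the coefficients on $\Lambda$ and sets the others to zero.

### C. System Model

The $f$ messages are independent uniform $\beta\times k$ matrices over $\mathbb F_q$, each with $L=\beta k$ symbols. Row $t$ of every message is encoded with a generator matrix $G_t$ of one linear $[n,k]$ MDS code, where $k<n$. Database $j$ stores the $j$-th symbol of each codeword. We collect these symbols in $C_j\in\mathcal V\triangleq\mathbb F_q^{\beta\times f}$.

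Thus $C=(C_1,\dots,C_n)$ is uniform on the space $\mathcal W\subseteq\mathcal V^n$ of tuples that form a codeword in every entry. Any $k$ of the $C_j$ are independent and uniform, and they determine the others linearly.

The encoding is *systematic* if row $t$ appears uncoded on a set $\mathcal I_t$ of $k$ databases. We consider two layouts.

- In the *fixed layout* of [5], [7], $\mathcal I_t=[k]$. We put $\hat n=\min\{k,n-k\}$.
- In the *rotating layout*, $\mathcal I_t=\{(t-1)k+1,\dots,tk\}$ modulo $n$. We put $\hat n=n-k$.

For $n\le2k$, both layouts have $\hat n=n-k$. Each of the $L$ message positions is then *held* by one database, which stores that position of all $f$ messages. Read row by row, any $\hat n$ consecutive positions are held by distinct databases.

### D. Interactive PPC for MDS-Coded DSSs

There is a public list of candidate polynomials $\phi^{(v)}$ in $f$ variables. The user wants the $L$ evaluations of one candidate, one for each message position. It has private randomness $Z$, independent of $v$ and the messages.

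A scheme has finitely many rounds. In each round, the user sends queries determined by $v$, $Z$, and the earlier answers. A query to database $j$ specifies an arbitrary function from $\mathcal V$ to a finite alphabet $\mathcal A$. The database returns its value at $C_j$, at cost $\log_q|\mathcal A|$. The *view* $V_j$ lists the queries and answers of database $j$, round by round. We require:

- **Privacy.** For each $j$, the distribution of $(V_j,C)$ does not depend on $v$.
- **Recovery.** The user always outputs the $L$ desired evaluations.

**Definition 1.** The rate is $R=L/D$, where $D$ is the expected total download cost.

By privacy, $D$ does not depend on $v$. The normalization by $L$ follows [7]. In PMC, the candidates are all monomials of degree between $1$ and $g$.

**Definition 2.** Let $\mathsf C(f,\beta)$ be the supremum of PMC rates. The PMC capacity for infinitely many messages is
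$$\mathsf C_\infty=\sup_\beta\ \limsup_{f\to\infty}\mathsf C(f,\beta).$$
The same quantity for one-round schemes is denoted by $\mathsf C_\infty^{(1)}$.

## III. A General Two-Round PPC Scheme for Systematic DSSs

Instead of evaluating polynomials on coded symbols, we let a database evaluate them on disguised copies of its own uncoded symbols. The code is used only to produce these copies, which is a linear task.

### A. Delivering Hidden Affine Functions

**Lemma 1.** *Let $\mathcal J$ be a set of at most $n-k$ databases. After downloading $k$ symbols in one round, the user can, in a later round, choose affine functions $p_j:\mathcal V\to\mathbb F_q$ and deliver the value $p_j(C_j)$ to each $j\in\mathcal J$. Apart from the value delivered to it, a database sees at most one uniformly random vector.*

*Proof.* The user sends a uniform $r\in\mathcal V$ to $k$ databases outside $\mathcal J$, and each such database $i$ returns $\langle r,C_i\rangle$. The values $\langle r,C_j\rangle$, $j\in[n]$, form a codeword, so the user learns all of them.

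To deliver $p_j(c)=\langle a_j,c\rangle+b_j$, it sends database $j$ the pair
$$r+a_j,\qquad \langle r,C_j\rangle-b_j .$$
The database subtracts the second entry from $\langle r+a_j,C_j\rangle$ and obtains $p_j(C_j)$. Given $C$, the pair is equivalent to $(r+a_j,p_j(C_j))$. Each database sees at most one of the uniform vectors $r$ and $r+a_j$. ∎

Our schemes use a fresh $r$ each time, and the user's other decisions never depend on it. For fixed messages and fixed remaining randomness, the vectors seen by one database are therefore independent and uniform. In privacy proofs we may thus treat a delivery as revealing only its value. Serving $\hat n$ databases at a time, each delivery costs $k/\hat n$.

### B. Achievable PPC Rate

**Theorem 1.** *Consider either systematic layout, with $q$ and $f$ fixed. Suppose that each candidate, of any degree, depends on at most $s\le f$ messages. For every integer $m\ge1$ there are two-round schemes, with $\beta\to\infty$, for which*
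$$\frac DL\longrightarrow 1+\frac1m+(m+1)\frac{sk}{\hat n}.\tag{1}$$
*For $s=f$, the last term can be reduced to $mfk/\hat n$.*

*Proof.* Write the desired polynomial as a function $\Phi:\mathbb F_q^s\to\mathbb F_q$ of the messages in an $s$-set $\mathcal M_v\subseteq[f]$. Let $\mathcal H$ be the space of all functions $\mathbb F_q^s\to\mathbb F_q$. A *job* is an element $(u,h)$ of $\Omega=(\mathbb F_q^s)^m\times\mathcal H^m$, and its *value* is $\sum_{i=1}^mh_i(u_i)$.

Choose $\beta$ so that each database that holds positions holds exactly $mN$, where $N$ is a multiple of $k|\mathcal H|^m$. We describe the scheme for one such database. Split its positions into $N$ blocks of $m$. Publicly assign a tuple $h_b\in\mathcal H^m$ to each block $b$, using all tuples equally often. For an $s$-set $\mathcal M$, let $u_b^{\mathcal M}\in(\mathbb F_q^s)^m$ consist of the symbols of the messages in $\mathcal M$ on block $b$. Put
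$$N^*=\lceil N/|\Omega|+N^{2/3}\rceil .$$

***Round 1.*** For every $s$-set $\mathcal M$, the database reports how often each job occurs among the pairs $(u_b^{\mathcal M},h_b)$. This costs $O(\log N)$. The user also prepares $ms(m+1)N^*|\Omega|$ deliveries to this database.

***Round 2.*** If any count at any database exceeds $N^*$, the user downloads all messages. Each count is binomial with mean $N/|\Omega|$, so by Chebyshev's inequality this event has probability $O(N^{-1/3})$.

Otherwise, the user forms a list of $m+1$ jobs for each block:
$$(u_b^{\mathcal M_v},h_b)\quad\text{and}\quad(u_b^{\mathcal M_v},h_b+\Phi e_i),\quad i\in[m].\tag{2}$$
Here $\Phi e_i$ has $\Phi$ in component $i$ and zero elsewhere. The user does not know the symbols $u_b^{\mathcal M_v}$. However, the counts tell it how often each element of $\Omega$ occurs in the list, and this number is at most $(m+1)N^*$.

It adds dummy jobs until every element of $\Omega$ occurs exactly $(m+1)N^*$ times, and it permutes the list uniformly at random. For each job $(u,h)$, it sends $h$, delivers the $ms$ symbols of $u$, and downloads the value. The delivered functions are coordinates of $C_j$ for a real job and constants for a dummy job.

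***Recovery.*** In (2), subtracting the value of the first job from that of the job with index $i$ gives $\Phi$ at the $i$-th position of block $b$.

***Privacy.*** Whether a count exceeds $N^*$ depends only on the messages. If none does, the database sees a uniformly random ordering of a fixed multiset, whatever $v$ and the messages are.

***Rate.*** There are $(m+1)N(1+o(1))$ jobs for $mN$ positions, and each costs $1+msk/\hat n$. This gives (1).

If $s=f$, the first job in (2) does not depend on $v$, so the database can evaluate it without deliveries. Only the other $m$ jobs per block are listed, and the list is padded to multiplicity $mN^*$. This gives the reduced term. ∎

For the rotating layout, put $x=fk/(n-k)$ and $m=\lceil x^{-1/2}\rceil$. Then $1+1/m+mx\le(1+\sqrt x)^2$. Hence every rate below
$$\Bigl(1+\sqrt{fk/(n-k)}\Bigr)^{-2}$$
is achievable even when all polynomials in $f$ variables are candidates.

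## IV. PMC Scheme for Systematic DSSs

For monomials, random nonzero multipliers can replace the shuffle. This lowers the download and allows a message length independent of $f$.

**Theorem 2.** *Consider either systematic layout with $\beta=\hat n$. For all $f$ and all sufficiently large $q$, there is a three-round PMC scheme with*
$$\frac DL=1+\frac{gk}{\hat n}+O\Bigl(\frac{\log\log q}{\log q}\Bigr).$$
*If $\hat n=n-k$, its rate tends to $(n-k)/(n+(g-1)k)$ as $q\to\infty$.*

**Example 1.** Take the systematic $[4,2]$ code of [7, Ex. 2], with many messages and $g=2$. Consider one row, and suppose for now that no message symbol is zero. The user applies Lemma 1 twice, downloading four symbols from databases 3 and 4. It then delivers $\lambda x$ and $\lambda'y$ to database 1, where $x,y$ are the desired factors held there and $\lambda,\lambda'$ are uniform and nonzero. The database sees two uniform nonzero symbols and returns their product. Database 2 is treated likewise, with fresh multipliers. The rate is $2/6=1/3$, while the rate of the systematic scheme of [7] tends to $1/4$ as $f\to\infty$.

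A zero factor would show through its multiplier. To retain perfect privacy and zero error, we first test the factors cheaply.

**Lemma 2.** *For large $q$, there is a set $\mathcal E\subsetneq\mathbb F_q$ containing $0$, of density $\delta=O(1/\log q)$, and a one-round test of cost $O(\log\log q/\log q)$ with the following properties. Applied to $x=p(C_j)$ with $p$ affine, the test gives the user symbols $\kappa,\sigma$ such that*
$$\sigma+\kappa x\in\mathcal E.\tag{3}$$
*For fixed messages and any one database, the distribution of the query does not depend on $p$. The symbol $\kappa$ is uniform and independent of that query. If $x\ne0$, the same holds for $\sigma$.*

*Proof.* Let $\ell=\lceil\log_2q\rceil$, and let $q_0$ be the characteristic. If $q_0\ge\ell$, let $\mathcal B$ consist of the elements whose trace to the prime field lies in $\{0,\dots,\lceil q_0/\ell\rceil-1\}$. Otherwise, let $\mathcal B$ be an additive subgroup of index between $\ell$ and $\ell^2$. In both cases, at most $\ell^2$ translates of $\mathcal B$ cover $\mathbb F_q$, and the $(k+1)$-fold sumset $\mathcal E$ of $\mathcal B$ has density at most $(k+2)/\ell$.

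Fix a set $\mathcal K\ni j$ of $k+1$ databases. It satisfies a parity check $\sum_{i\in\mathcal K}\theta_iC_i=0$ with all $\theta_i\ne0$. The user draws $r\in\mathcal V$ and $\kappa,w_i\in\mathbb F_q$ uniformly. It sends database $i\in\mathcal K$ the coefficients of the affine function $c\mapsto\theta_i\langle r,c\rangle+w_i$, with $\kappa p$ added when $i=j$.

Let $\zeta_i$ be the value of this function at $C_i$. The database names the first translate $b_i+\mathcal B$ in the cover that contains $\zeta_i$. With $\sigma=\sum_i(w_i-b_i)$, we have
$$\sigma+\kappa x=\sum_i(\zeta_i-b_i)\in\mathcal E .$$

Given $\kappa$, the linear part of any one query is uniform. Given $r$ and $\kappa$, the $\zeta_i$ are independent and uniform. Thus any one query is a uniform affine function, and $\kappa$ is independent of that query and all the $\zeta_i$ jointly. The displayed identity then gives the claim for $\sigma$. ∎

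*Proof of Theorem 2.* Treat each position with independent randomness, sharing the preparation of deliveries among $\hat n$ consecutive positions. Let database $j$ hold the position. Write the desired value as $x_1\cdots x_g$, where each factor is a coordinate of $C_j$ or the constant $1$.

***Round 1.*** The user prepares $g$ deliveries and tests each $x_l$, obtaining $(\kappa_l,\sigma_l)$. Call $l$ *suspect* if $\sigma_l\in\mathcal E$. By (3), every zero factor is suspect.

***Round 2.*** The user selects affine functions of $C_j$ whose values $y_1,\dots,y_g$ are certainly nonzero.

- If no index is suspect, it takes $y_l=x_l$ for all $l$.
- If the first suspect index $l$ has $\kappa_l\ne0$, it picks $a$ with $\sigma_l+\kappa_la\notin\mathcal E$. By (3), $x_l\ne a$. It takes $y_l=x_l-a$ and sets the other values to $1$.
- If the first suspect index has $\kappa_l=0$, it sets all values to $1$.

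It delivers $\lambda_1y_1,\dots,\lambda_gy_g$, with independent uniform nonzero $\lambda_l$, and downloads their product. It thereby learns $y_1\cdots y_g$.

***Round 3.*** Define the flags
$$F_l=\begin{cases}1_{\mathcal E}(\sigma_l)&\text{if }x_1\cdots x_l\ne0,\\ 1_{\mathcal E}(\kappa_l)&\text{otherwise,}\end{cases}\qquad F=\max_lF_l .$$
If $F=1$, the user repeats the $g$ tests with $\kappa=1$ and fresh $r,w_i$, and it downloads the $\zeta_i$ in full. This reveals every factor.

***Recovery.*** We check that the user can compute $F$, and that it already knows the product when $F=0$. If no index is suspect, then $F=0$ and Round 2 gave the product. Otherwise, let $l$ be the first suspect index, so that $x_1,\dots,x_{l-1}$ are nonzero. If $\kappa_l=0$, then $F_l=1$ in both cases of the definition. If $\kappa_l\ne0$, Round 2 revealed $x_l$. If $x_l\ne0$, then $F_l=1$. If $x_l=0$, the product is zero, and the user knows which case applies to every flag.

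***Privacy.*** Fix the messages and one database. By Lemma 2, the flags are independent Bernoulli($\delta$) variables, jointly independent of that database's test queries. The delivered values are uniform on the nonzero elements and independent of all tests. The queries of Round 3 are fresh uniform affine functions. None of these distributions depends on $v$.

***Rate.*** The deliveries cost $gk/\hat n$ per position, and the product costs $1$. The tests cost $O(\log\log q/\log q)$, and Round 3 has expected cost at most $g^2(k+1)\delta$. ∎

**Remark 1.** For $n=k+1$, the same download, with $\hat n=1$, is achievable in four rounds under any encoding. Let database $n$ handle all positions. Every affine function of the messages has the form $b+\sum_{i<n}\langle a_i,C_i\rangle$. To test it, add $\kappa\langle a_i,\cdot\rangle$ to the query of database $i<n$, and add $\kappa b$ to that of database $n$. To deliver it, download $\langle\theta_ir+a_i,C_i\rangle$ for $i<n$ in an extra round after the tests. Then send database $n$ the vector $\theta_nr$ and the sum of these answers plus $b$. Adding $\langle\theta_nr,C_n\rangle$ gives it the value. Each database again sees one uniform vector, so the analysis is unchanged.

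## V. Numerical Results

Table I compares PMC rates for many messages and large fields. The one-round benchmark splits the monomial into factors of degrees $d_i$ and computes each at the rate $1-(d_i(k-1)+1)/n$ of [9], using the best splitting. For $g\ge2$ and $\hat n=n-k$, the limiting rate of Theorem 2 exceeds $1-\tilde k/n$ exactly when $n<k\tilde k$.

**Table I.** Asymptotic PMC rates. Starred entries are capacities, by Corollary 1.

| $(n,k,g)$ | Layout | One round | Theorem 2 | PLC bound |
|---|---|---|---|---|
| $(3,2,2)$ | fixed | $1/6^*$ | $1/5^*$ | $1/3$ |
| $(9,6,3)$ | fixed | $1/9^*$ | $1/7^*$ | $1/3$ |
| $(4,2,2)$ | fixed | $1/4$ | $1/3$ | $1/2$ |
| $(5,2,2)$ | rotating | $2/5$ | $3/7$ | $3/5$ |
| $(10,2,8)$ | rotating | $1/4$ | $1/3$ | $4/5$ |

For general polynomials, take $(n,k)=(20,2)$, $f=10$, and $g\ge20$. The schemes of [5]–[9] do not apply, and downloading all messages has rate $1/10$. With the rotating layout and $m=1$, Theorem 1 gives rates approaching $9/28$.

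## VI. Converse Bound

**Theorem 3.** *Fix $q$, $g$, and a linear $[n,k]$ MDS code with $k<n<2k$. The encoding need not be systematic. Every sequence of PMC schemes with $f\to\infty$ and $\beta=o(\log f)$, using any number of rounds, satisfies*
$$\liminf\Bigl(1-\frac kn\Bigr)\frac DL\ \ge\ \Bigl(1-\frac1q\Bigr)^g\Bigl(1+(g-1)\frac kn\Bigr)-\frac{(g-1)^2+3}{\log_2q}.\tag{4}$$
*For one-round schemes, the right side can be replaced by $g-3/\log_2q$.*

**Corollary 1.** *For $k<n<2k$, either systematic layout, and any choice of linear MDS codes,*
$$\lim_{q\to\infty}\mathsf C_\infty=\frac{n-k}{n+(g-1)k},\qquad \lim_{q\to\infty}\mathsf C^{(1)}_\infty=\frac{n-k}{gn}.$$

*Proof.* Theorem 3 gives both upper bounds, and Theorem 2 gives the first lower bound. For the second, retrieve the $g$ factors separately. In Lemma 1, ask each $j\in\mathcal J$ for $\langle r+a_j,C_j\rangle$ in the same round as the other $k$ databases. This yields $n-k$ factors from $n$ symbols. ∎

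Throughout this section, fix $M=\lfloor f/g\rfloor$ disjoint groups of $g$ messages. Let $v$ be uniform over the $M$ products of these groups. For $c\in\mathcal W$, let $u(c)\in(\mathbb F_q^g)^L$ be the messages of the desired group. Let $\phi(u)\in\mathbb F_q^L$ list the products at the $L$ positions.

### A. Transcripts

Fix $v$, $Z$, and a transcript. Let $\mathcal Y_j\subseteq\mathcal V$ be the set of contents on which database $j$ would give its recorded answers to its recorded queries. This set is determined by $V_j$. The transcript occurs exactly when $C_j\in\mathcal Y_j$ for all $j$. Let $P$ be the probability of this event, let $\rho_j$ be the density of $\mathcal Y_j$, and put
$$\Gamma=\log_q\frac{\prod_j\rho_j^{k/n}}{P}.$$

**Lemma 3.** *We have $\Gamma\ge0$, $\mathbb E\log_q(1/P)\le D$, and $\mathbb E\Gamma\le(1-k/n)D$.*

*Proof.* Independence gives $P\le\prod_{j\in S}\rho_j$ for every $k$-set $S$. Taking the geometric mean over $S$ gives $\Gamma\ge0$.

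For fixed $v$ and $Z$, the transcripts are leaves of a tree, so $\sum q^{-\mathrm{cost}}\le1$. Two transcripts first differ in an answer to the same query. Their boxes $\prod_j\mathcal Y_j\subseteq\mathcal V^n$ are therefore disjoint, so $\sum\prod_j\rho_j\le1$.

Put $H=\mathbb E\log_q(1/P)$. Nonnegativity of relative entropy now gives $H\le D$ and $H\le\mathbb E\sum_j\log_q(1/\rho_j)$. Hence $\mathbb E\Gamma\le H-(k/n)H\le(1-k/n)D$. ∎

### B. Smoothing

For a general scheme, put $\mathcal P_j=\{\mathcal Y_j\}$. For the one-round bound, let $\mathcal P_j$ instead be the partition of $\mathcal V$ according to the answers to the queries of database $j$.

Set $\tau=f^{-1/24}$. Let $\Lambda_j$ be the span of all $\xi$ such that $|\hat 1_{\mathcal Y}(\xi)|\ge\tau^6$ for some $\mathcal Y\in\mathcal P_j$. The sets in $\mathcal P_j$ are disjoint, so Parseval's identity gives
$$\dim\Lambda_j\le\tau^{-12}=\sqrt f.\tag{5}$$
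For $\mathcal Y\in\mathcal P_j$, let $\widetilde{\mathcal Y}:\mathcal V\to[0,1]$ be the average of $1_{\mathcal Y}$ over the cosets of $\Lambda_j^\perp$.

**Lemma 4.** *Let $n<2k$. For all choices $\mathcal Y'_j\in\mathcal P_j$ and every $u$,*
$$\Bigl|\mathbb E\Bigl[\prod_j1_{\mathcal Y'_j}(C_j)-\prod_j\widetilde{\mathcal Y}'_j(C_j)\Bigm|u(C)=u\Bigr]\Bigr|\le\varepsilon\triangleq nq^{g\beta}\tau^6 ,$$
*where the sets are held fixed and $C$ is uniform on $\mathcal W$.*

*Proof.* Replace the factors one at a time. The $j$-th difference contains $e=1_{\mathcal Y'_j}-\widetilde{\mathcal Y}'_j$, whose Fourier coefficients have modulus at most $\tau^6$. Conditioning on $u$ fixes $g\beta$ coordinates of $C_j$. The restricted function $e'$ therefore has coefficients of modulus at most $q^{g\beta}\tau^6$. The remaining parts $C'_i$ of the contents still form a uniform tuple of codewords.

Since $n-1\le2(k-1)$, the other databases split into two sets of size at most $k-1$. Choose codewords $a,b$ with $a_j=b_j=1$, where $a$ vanishes on the first set and $b$ on the second. Replacing $C'_i$ by $C'_i+a_iy+b_iy'$, for independent uniform $y,y'$, preserves the distribution.

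For fixed $C'$, the expectation then has the form
$$\mathbb E_{y,y'}\,e'(C'_j+y+y')A(y')B(y),\qquad |A|,|B|\le1 .$$
Expand $e'$ in characters. By Cauchy–Schwarz and Parseval, the modulus is at most $\max_\xi|\hat e'(\xi)|$. Summing over $j$ proves the claim. ∎

### C. Shifts That Preserve a Product

Below, $T$ and $T'$ range over the $(n-k)$-subsets of $[n]$. Since $n<2k$, each $T$ is disjoint from some $T'$. The next lemma is the source of the capacity formula.

**Lemma 5.** *Let $n<2k$, $u\in\mathbb F_q^g$, and $a\ne0$. Suppose that sets $\mathcal S_T\subseteq\mathbb F_q^g$ contain $0$ and satisfy*
$$\prod_{l=1}^g(u_l+x_l+x'_l)=a$$
*whenever $x\in\mathcal S_T$, $x'\in\mathcal S_{T'}$, and $T\cap T'=\emptyset$. Then the geometric mean of the sizes $|\mathcal S_T|$ is at most $(2^{g-1}q^{1-k/n})^{g-1}$.*

*Proof.* Fix $l$. Call $T$ *rich* if coordinate $l$ takes more than $2^{g-1}$ values on $\mathcal S_T$. Suppose that two disjoint sets $T,T'$ are rich. From each of $\mathcal S_T$ and $\mathcal S_{T'}$, choose $2^{g-1}+1$ points with distinct $l$-th coordinates. Consider the square matrix indexed by these points, with entries
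$$\frac a{u_l+x_l+x'_l}=\prod_{i\ne l}\bigl((u_i+x_i)+x'_i\bigr).$$
The left side is a nonzero multiple of a Cauchy matrix, so it has full rank. The right side expands into $2^{g-1}$ matrices of rank at most one. This is a contradiction.

The rich sets therefore intersect pairwise. By Proposition 1, they form at most a fraction $1-k/n$ of all $T$. Hence the number of values of coordinate $l$ has geometric mean at most $2^{g-1}q^{1-k/n}$. Finally, taking $x'=0$ shows that a point of $\mathcal S_T$ is determined by its first $g-1$ coordinates. ∎

### D. Proof of Theorem 3

Passing to a subsequence, we may assume that $D/L$ is bounded, so $D=o(\log f)$. Since $q^L=f^{o(1)}$, we may also assume that
$$n4^nq^{3gL}\tau\le1.\tag{6}$$
In particular, $\varepsilon\le\tau\le q^{-gL}$.

***Step 1: Typical transcripts.*** Call a transcript *typical* if

1. $P\ge4\tau$;
2. $\prod_j|\mathcal P_j|\le1/\tau$;
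3. no $\Lambda_j$ contains a nonzero vector supported on the desired group.

Condition 1 fails with probability $o(1)$, by Lemma 3 and Markov's inequality. Condition 2 is trivial for the general bound. For one round, $\prod_j|\mathcal P_j|\le q^{\mathrm{cost}}$, so Markov's inequality applies again.

Nonzero vectors supported on distinct groups are linearly independent. By (5), a given $\Lambda_j$ therefore violates Condition 3 for at most $\sqrt f$ groups. The space $\Lambda_j$ is a function of $V_j$, so privacy makes it independent of $v$. Thus Condition 3 fails with probability at most $n\sqrt f/M=o(1)$.

Fix a typical transcript. Let $a\in\mathbb F_q^L$ be the user's output, and let $L_1$ be its number of nonzero entries. Define the weight
$$\omega(c)=\prod_j\widetilde{\mathcal Y}_j(c_j),\qquad c\in\mathcal W .$$
In Steps 2–5, expectations are over uniform $c\in\mathcal W$.

***Step 2: Shifts seen by only $n-k$ databases.*** The projection of $\Lambda_j^\perp$ to the coordinates of the desired group is onto. Otherwise, a nonzero vector orthogonal to its image would violate Condition 3. Choose a linear right inverse of this projection.

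Regard $x\in(\mathbb F_q^g)^L$ as values of the desired messages and encode it. For each $j\notin T$, lift the $j$-th encoded part to $\Lambda_j^\perp$ by the right inverse. These $k$ components determine an element $\Delta_T(x)\in\mathcal W$. The map $\Delta_T$ is linear, and
$$u(\Delta_T(x))=x,\qquad \Delta_T(x)_j\in\Lambda_j^\perp\quad\text{for }j\notin T.\tag{7}$$
Adding $\Delta_T(x)$ thus shifts the desired messages by $x$ without changing any smoothed factor outside $T$.

***Step 3: Removing decoding errors.*** Each choice of sets $\mathcal Y'_j\in\mathcal P_j$ has an associated output of the user, defined arbitrarily if that choice cannot occur. Call $c$ *exceptional* if, for some choice, $\prod_j\widetilde{\mathcal Y}'_j(c_j)\ge\tau^3$ and the associated output differs from $\phi(u(c))$.

Before smoothing, a wrong output has weight zero. By Lemma 4, Markov's inequality, and Condition 2, the exceptional points therefore have density at most $\varepsilon\tau^{-4}$.

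Call $c$ *good* if $\omega(c)\ge\tau$ and no point $c+\Delta_T(x)+\Delta_{T'}(x')$ is exceptional. There are at most $4^nq^{2gL}$ such shifts. By (6), the second requirement fails on a set of density at most $\tau$. Lemma 4 also gives $\mathbb E\omega\ge P-\varepsilon$. Hence
$$\mathbb E[\omega1_{\mathrm{good}}]\ge P-3\tau\ge P/4.\tag{8}$$

***Step 4: Few shifts retain their weight.*** For good $c$, put $u=u(c)$ and
$$\mathcal S_T(c)=\Bigl\{x:\ \prod_{j\in T}\widetilde{\mathcal Y}_j\bigl(c_j+\Delta_T(x)_j\bigr)\ge\tau\Bigr\}.$$
This set contains $0$. Let $S(c)$ be the geometric mean of the sizes $|\mathcal S_T(c)|$.

Let $T,T'$ be disjoint, $x\in\mathcal S_T(c)$, and $x'\in\mathcal S_{T'}(c)$. Consider the weight of $c+\Delta_T(x)+\Delta_{T'}(x')$. By (7), the factors in $T$, those in $T'$, and the remaining factors each have product at least $\tau$. The point is not exceptional, so
$$\phi(u+x+x')=a .$$
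At each position where $a$ is nonzero, apply Lemma 5 to the projections of the sets $\mathcal S_T(c)$. At the other positions, use the trivial bound $q^g$. This yields
$$\log_qS(c)\le gL-L_1\Bigl(1+(g-1)\frac kn\Bigr)+L(g-1)^2\log_q2.\tag{9}$$

For one round, more is true. Take $x\in\mathcal S_T(c)$, a set $T'$ disjoint from $T$, and an arbitrary $x'$. The smoothed indicators of a partition sum to $1$. For each $j\in T'$, we can therefore choose $\mathcal Y'_j\in\mathcal P_j$ with
$$\widetilde{\mathcal Y}'_j\bigl(c_j+\Delta_{T'}(x')_j\bigr)\ge1/|\mathcal P_j| .$$
Keep $\mathcal Y'_j=\mathcal Y_j$ for the other $j$. This choice has weight at least $\tau^3$ at both $c+\Delta_{T'}(x')$ and $c+\Delta_T(x)+\Delta_{T'}(x')$. Hence $\phi(u+x+x')=\phi(u+x')$ for every $x'$.

At any position, choose $x'$ so that coordinate $l$ of $u+x'$ is $0$ and the other coordinates of $u+x+x'$ are $1$. The equality then gives $x_l=0$ at that position. Thus
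$$S(c)=1\quad\text{for one-round schemes.}\tag{10}$$

***Step 5: Bounding $\Gamma$.*** For every $c\in\mathcal W$, put
$$\nu_T(c)=q^{-gL}\sum_x\prod_{j\in T}\widetilde{\mathcal Y}_j\bigl(c_j+\Delta_T(x)_j\bigr).$$
Both $\nu_T$ and the factors of $\omega$ outside $T$ are invariant under the shifts $\Delta_T(x)$. Average over these shifts, with the convention $0/0=0$, and use the independence of $k$ databases. This gives
$$\mathbb E[\omega/\nu_T]\le\mathbb E\prod_{j\notin T}\widetilde{\mathcal Y}_j(c_j)=\prod_{j\notin T}\rho_j .$$
Let $\nu$ be the geometric mean of the $\nu_T$. Hölder's inequality gives $\mathbb E[\omega/\nu]\le\prod_j\rho_j^{k/n}$.

For good $c$, we have $\nu_T(c)\le q^{-gL}|\mathcal S_T(c)|+\tau\le2q^{-gL}|\mathcal S_T(c)|$. Together with (8), this shows that
$$\Gamma\ge gL-\max_{c\ \mathrm{good}}\log_qS(c)-\log_q8.\tag{11}$$

***Step 6: Averaging.*** A transcript is typical with probability $1-o(1)$, and $\Gamma\ge0$ for every transcript. By recovery, $\mathbb EL_1=(1-1/q)^gL$. Insert (9) into (11), average over $v$, $Z$, and the transcript, and apply Lemma 3. This gives (4). Using (10) in place of (9) gives the one-round bound. ∎

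### E. One Round With Arbitrary Message Length

In nonsystematic Lagrange encoding [6], [7], a message row lists the values of a polynomial of degree less than $k$ at $\gamma_1,\dots,\gamma_k$. Database $j$ stores its value at $\alpha_j$, and all $n+k$ points are distinct.

**Theorem 4.** *Consider nonsystematic Lagrange encoding with any $k<n$, any $f\ge g$, and any $\beta$. Put $d=\min\{k-1,n-k\}$. Every one-round PMC scheme satisfies*
$$R\le\Bigl(1-\frac1q\Bigr)^{-g}\Bigl(1-\frac kn-\frac{(g-1)d}{gn}+\frac1{\lfloor f/g\rfloor}\Bigr).$$

*Proof.* Fix $\mathcal G\subseteq T$ with $|\mathcal G|=d$ and $|T|=n-k$. The polynomial $\psi(z)=\prod_{j\in\mathcal G}(z-\alpha_j)$ has degree less than $k$ and is nonzero at every $\gamma_i$. Let $C^{(0)}=C$. For $l\in[g-1]$, obtain $C^{(l)}$ by adding $\psi$ to every row polynomial of the $l$-th message of each of the $M$ groups. These shifts do not depend on $v$.

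Let $B_j$ list the answers of database $j$ on these $g$ contents, with its queries unchanged. Let $D_j$ be its expected download cost, and put $U=u(C)$. All information quantities below are conditioned on $(v,Z)$.

The lists $B_j$ determine $\phi(u(C^{(l)}))$ for all $l$. Consider a position in column $i$ whose product is nonzero. There, the ratio of the $l$-th shifted product to the original one is $1+\psi(\gamma_i)/U_l$. These ratios and the product determine all $g$ factors. Hence
$$I(U;B_1,\dots,B_n)\ge g(1-1/q)^gL .$$

The $k$ databases outside $T$ have independent contents. Their joint information about $U$ is therefore $\sum_{j\notin T}I(U^{j};B_j)$, where $U^{j}$ is the part of $C_j$ belonging to the desired group. For fixed queries, the $M$ groups of $C_j$ are independent, so their mutual informations with $B_j$ sum to at most $H(B_j)$. The queries are independent of $v$, and thus $I(U^{j};B_j)\le gD_j/M$.

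For $j\in\mathcal G$, the $g$ contents coincide, so $H(B_j)\le D_j$. For the other $j\in T$, we have $H(B_j)\le gD_j$. Consequently,
$$g(1-1/q)^gL\le\sum_{j\in\mathcal G}D_j+g\sum_{j\in T\setminus\mathcal G}D_j+\frac{gD}M .$$
Averaging over all pairs $\mathcal G\subseteq T$ completes the proof. ∎

For $k,g\ge2$ and large $q$ and $f$, this bound is below the PLC capacity at every code rate. For $n=k+1$ it tends to $1/(gk+g)$, while the rate of Remark 1 tends to $1/(gk+1)$. For these codes, interaction therefore increases the capacity even when the message length is unrestricted.

It remains open whether (4) holds for message lengths beyond $o(\log f)$, and what the interactive capacity is when $n\ge2k$.

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. FOCS*, 1995.

[2] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

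[3] H. Sun and S. A. Jafar, "The capacity of private computation," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, 2019.

[4] S. A. Obead, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Capacity of private linear computation for coded databases," in *Proc. Allerton Conf.*, 2018.

[5] D. Karpuk, "Private computation of systematically encoded data with colluding servers," in *Proc. ISIT*, 2018.

[6] N. Raviv and D. A. Karpuk, "Private polynomial computation from Lagrange encoding," arXiv:1812.04142.

[7] S. A. Obead, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Private polynomial computation for noncolluding coded databases," in *Proc. ISIT*, 2019; arXiv:1901.10286.

[8] S. A. Obead, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Private function computation for noncolluding coded databases," arXiv:2003.10007.

[9] J. Zhu, Q. Yan, X. Tang, and S. Li, "Symmetric private polynomial computation from Lagrange encoding," arXiv:2010.09326.

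[10] Y. Yakimenka, H.-Y. Lin, and E. Rosnes, "On the capacity of private monomial computation," arXiv:2001.06320.

[11] H. Sun and S. A. Jafar, "Multiround private information retrieval: Capacity and storage overhead," arXiv:1611.02257.

[12] X. Yao, N. Liu, and W. Kang, "The capacity of multi-round private information retrieval from Byzantine databases," in *Proc. ISIT*, 2019.

[13] G. Di Crescenzo, Y. Ishai, and R. Ostrovsky, "Universal service-providers for private information retrieval," *J. Cryptology*, vol. 14, 2001.

[14] H. Corrigan-Gibbs and D. Kogan, "Private information retrieval with sublinear online time," in *Proc. EUROCRYPT*, 2020.

[15] J. Bar-Ilan and D. Beaver, "Non-cryptographic fault-tolerant computing in constant number of rounds of interaction," in *Proc. PODC*, 1989.

[16] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," in *Proc. FOCS*, 2006.

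[17] B. Green, "A Szemerédi-type regularity lemma in abelian groups, with applications," *Geom. Funct. Anal.*, vol. 15, 2005.

[18] F. Benhamouda, A. Degwekar, Y. Ishai, and T. Rabin, "On the local leakage resilience of linear secret sharing schemes," in *Proc. CRYPTO*, 2018.

[19] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.*, vol. 33, 2003.

[20] P. Erdős, C. Ko, and R. Rado, "Intersection theorems for systems of finite sets," *Quart. J. Math. Oxford*, vol. 12, 1961.
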